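# Linear programming at the cost of a sparse maximum-norm preconditioner, and minimum-cost flow in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with $n$ variables and constraint matrix $B$, given a bound on an optimal primal-dual solution. We assume that each column scaling $BX$ can be preconditioned to have at most $k$ nonzeros per column and condition number at most $\kappa$ in the maximum norm. We give a randomized inexact infeasible interior point method that reduces the duality gap and the residuals to order $\epsilon$ using $O(\log(1/\epsilon))$ such preconditioners. It solves no linear system. Apart from building the preconditioner and an expected constant number of matrix-vector products, each iteration costs $O(\kappa k^2 n\log^4(2kn))$ expected operations. For networks, known congestion approximators supply the preconditioner. It follows that maximum flows and minimum-cost flows on $n$ arcs, with integer data bounded by $U$, can be computed exactly, with high probability, in time $n\log^{O(1)}(nU)$.

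## 1. Introduction

Iterative solvers are used in interior point methods in the hope that a good preconditioner will make a large linear program cheap. The theory delivers only part of this. A preconditioner makes each Newton system cheap, but the standard complexity bounds require at least of order $\sqrt n$ systems per digit of accuracy.

Network problems illustrate the gap. Their Newton systems can be solved in nearly linear time, yet the resulting interior point method takes time about $n^{3/2}$ [7]. The later bound $n^{1+o(1)}$ [6] relies on dynamic data structures specific to graphs.

Rees [19] asked how inexact the steps of an infeasible interior point method may be. He argued that the error should be measured in a norm scaled by the current iterate, and hoped that identifying the right norm would guide the design of preconditioners. We pursue the question behind this: *can a preconditioner make the whole linear program cost about as much as a few preconditioned solves?* We show that it can, if it gives sparse columns and is effective in the scaled maximum norm.

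Our contributions are as follows.

- In Section 2 we give an inexact infeasible method that reduces the barrier parameter and the infeasibility targets by a fixed factor at every iteration. It tolerates a fixed relative error in every primal coordinate. Theorem 2.6 bounds its cost, assuming a bound on an optimal solution and a supply of preconditioners.
- In Section 3 we compute each step by a coordinate method. Its work is nearly linear in $n$ and linear in $\kappa$. For comparison, the usual bound for a single conjugate gradient solve of the normal equations is linear in the Euclidean condition number of the same rectangular matrix.
- In Section 4 we give two sources of preconditioners. The first is sparse preconditioning in the energy norm, on graphs of polynomial growth. The second gives a randomized nearly linear time algorithm for minimum-cost flow with polynomially bounded integer data (Theorem 4.3). The best earlier bound known to us is $n^{1+o(1)}$ [6, 3].

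The closest earlier work is that of Jiang, Kyng and Zöcklein [12]. They also take long steps by a randomized coordinate method, but each step needs an exact dense projection and about $n^2$ further operations. We discuss this and other prior work in Section 5.

## 2. Inexactness in the maximum norm

### 2.1. Background

Let $B\in\mathbb R^{m\times n}$, and consider the primal-dual pair

$$\min\{f^Tx: Bx=g,\ x\ge0\},\qquad \max\{g^Ty: B^Ty+s=f,\ s\ge0\}.\tag{2.1}$$

We write $e$ for the vector of ones and $X=\operatorname{diag}(x)$. Vector inequalities and absolute values are componentwise, and logarithms are natural. Arithmetic operations, comparisons, square roots and uniform random numbers have unit cost. Finite precision is treated in Section 4.2.

**Assumption 1.** Problem (2.1) has an optimal solution $(x^*,y^*,s^*)$, and we know a positive $\rho\ge\max(\|x^*\|_\infty,\|s^*\|_\infty,\|f\|_\infty)$.

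**Definition 2.1.** Let $\kappa,k\ge1$. A matrix $P$ is a *$(\kappa,k)$-preconditioner* for $BX$ if $C=PBX$ has the following properties.

- (P1) Each column of $C$ has at most $k$ nonzeros.
- (P2) Each row of $C$ has absolute sum at most 1.
- (P3) For every $h$ there is a $u$ with $BXu=BXh$ and $\|u\|_\infty\le\kappa\|Ch\|_\infty$.

Properties (P2) and (P3) express Sherman's notion of conditioning in a general norm [21]. The vector $u$ need only exist, and we never compute it. The matrix $P$ may be rectangular, and rows of $C$ may be dense. We discard rows of $P$ that give zero rows of $C$.

**Assumption 2.** For each positive diagonal $X$ we can obtain a $(\kappa,k)$-preconditioner, with $\kappa$ and $k$ known. It is supplied as the nonzeros of $C$, together with routines for multiplying by $P$ and $P^T$.

We start from $x=s=\rho e$, $y=0$, and move the data towards their true values, as in [15, 23]. For $\nu\in(0,1]$ put

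$$g_\nu=(1-\nu)g+\nu\rho Be,\qquad f_\nu=(1-\nu)f+\nu\rho e,\qquad \mu=\nu\rho^2 .$$

The neighbourhood $\mathcal N(\nu)$ consists of the triples $(x,y,s)$ with $x,s>0$ such that

$$B^Ty+s=f_\nu,\qquad x_is_i\ge\mu\ \text{ for all } i,\qquad x^Ts\le4n\mu,\tag{2.2}$$

$$\text{some }\hat x\text{ satisfies }\ B\hat x=g_\nu\ \text{ and }\ |\hat x-x|\le x/100.\tag{2.3}$$

The starting point lies in $\mathcal N(1)$.

Under (2.2) we have $\|d\|_{X^{-1}S}\ge\mu^{1/2}\|X^{-1}d\|_2$ for every $d$, where $S=\operatorname{diag}(s)$. Thus (2.3) relaxes the $\mu^{1/2}$ error condition of [19] from the Euclidean norm to the maximum norm.

### 2.2. The inner system

In place of the Newton equations, we approximately solve the nonlinear system

$$C(z-e)=r,\qquad C^T\lambda+\eta=c,\qquad z_i\eta_i=1,\qquad z,\eta>0 .$$

We call $(z^0,\sigma^0)\ge0$ a *reference pair* for $(r,c)$ if

$$\begin{gathered}C(z^0-e)=r,\qquad c-\sigma^0\in\operatorname{range}(XB^T),\\ (z^0)^T\sigma^0\le4.1n,\qquad 2\|z^0-e\|_1+\|c-\sigma^0\|_1\le n.\end{gathered}\tag{2.4}$$

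A reference pair is used only in the analysis. The following result is proved in Section 3.

**Proposition 2.2.** *Let $C$ come from a $(\kappa,k)$-preconditioner. There is a randomized routine $\mathrm{Inner}(C,r,c)$ that uses $O(\kappa k^2n\log^4(2kn))$ operations. It either reports failure or returns $z,\eta>0$ and $\lambda$ with*

$$z_i\eta_i\ge1\ \text{ for all }i,\qquad \|C(z-e)-r\|_\infty\le\frac1{200\kappa},\qquad \|c-C^T\lambda-\eta\|_\infty\le\frac1{100}.\tag{2.5}$$

*For any fixed reference pair, with probability at least $1/5$ it returns such vectors and they also satisfy*

$$(\sigma^0)^Tz+(z^0)^T\eta\le7n.\tag{2.6}$$

### 2.3. An inexact infeasible interior point algorithm

> **Algorithm 1.** Set $x=s=\rho e$, $y=0$, $\nu=1$. While $\nu>\epsilon$:
>
> 1. Set $\mu=\nu\rho^2$ and $\nu^+=0.99\nu$. Obtain $P$ and $C=PBX$.
> 2. Set $r=2P(g_{\nu^+}-Bx)$ and $c=X\big(s+2(f_{\nu^+}-f_\nu)\big)/\mu$.
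> 3. Call $\mathrm{Inner}(C,r,c)$. If it does not fail, form
> $$x^+=\tfrac12X(e+z),\qquad y^+=y+\tfrac\mu2P^T\lambda,\qquad s^+=f_{\nu^+}-B^Ty^+ .$$
> 4. If the call failed, or if $(x^+)^Ts^+>4n\nu^+\rho^2$, repeat step 3. Otherwise replace $(x,y,s,\nu)$ by $(x^+,y^+,s^+,\nu^+)$.

We first need a version of the standard bound on infeasible iterates; compare [23, Lemma 6.3].

**Lemma 2.3.** *If $(x,y,s)\in\mathcal N(\nu)$, then*

$$s^Tx^*+x^Ts^*\le5.1n\mu,\qquad \|x\|_1+\|s\|_1\le5.1n\rho .$$

*Proof.* Let $\tilde x=\nu\rho e+(1-\nu)x^*$ and $\tilde s=\nu\rho e+(1-\nu)s^*$. Complementarity gives $(x^*)^Ts^*=0$ and $x^*+s^*\le\rho e$, so $\tilde x^T\tilde s\le n\mu$. Since $\hat x-\tilde x\in\ker B$ and $s-\tilde s\in\operatorname{range}(B^T)$,

$$\tilde x^Ts+\hat x^T\tilde s=\hat x^Ts+\tilde x^T\tilde s\le5.04n\mu .$$

As $\hat x\ge0.99x$, we get $\tilde x^Ts+x^T\tilde s\le5.1n\mu$. The first claim follows from $\tilde x\ge x^*$ and $\tilde s\ge s^*$. The second follows from $\tilde x,\tilde s\ge\nu\rho e$. ∎

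**Lemma 2.4.** *Let $(x,y,s)\in\mathcal N(\nu)$. Every point accepted in step 4 lies in $\mathcal N(\nu^+)$. Each execution of step 3 is accepted with probability at least $1/5$.*

*Proof.* Put $\sigma=Xs/\mu$, $z^*=X^{-1}x^*$ and $\sigma^*=Xs^*/\mu$. By (2.2) and Lemma 2.3,

$$\sigma\ge e,\qquad e^T\sigma\le4n,\qquad \sigma^Tz^*+e^T\sigma^*\le5.1n,\qquad (z^*)^T\sigma^*=0.\tag{2.7}$$

*A reference pair.* Define

$$z^0=1.98X^{-1}\hat x+0.02z^*-e,\qquad \sigma^0=0.98\sigma+0.02\sigma^* .$$

By (2.3), $0.96e\le z^0\le e+0.02z^*$. Also

$$\tfrac12BX(e+z^0)=B(0.99\hat x+0.01x^*)=g_{\nu^+},$$

so $C(z^0-e)=r$. Since $f_{\nu^+}-f_\nu=0.01(f-f_\nu)$,

$$c-\sigma^0=\frac{0.02}\mu X(f-f_\nu+s-s^*)=\frac{0.02}\mu XB^T(y^*-y).$$

Using $\|f-f_\nu\|_\infty\le2\nu\rho$, Lemma 2.3 and (2.7), we obtain

$$\|c-\sigma^0\|_1\le0.02(10.2+4+5.1)n\le0.4n,\qquad \|z^0-e\|_1\le0.15n,$$

$$(z^0)^T\sigma^0\le(e+0.02z^*)^T\sigma^0\le3.92n+0.102n\le4.1n .$$

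Hence (2.4) holds.

*Primal error.* Suppose that (2.5) holds. By (P3) there is a $u$ with $BXu=BX(z^0-z)$ and $\|u\|_\infty\le1/200$. Put $\hat z=z+u$ and $\hat x^+=\frac12X(e+\hat z)$. Then $B\hat x^+=g_{\nu^+}$. Since $x^+\ge x/2$, we have $|\hat x^+-x^+|\le x^+/200$. This gives (2.3) for the new point.

*Centrality.* Put $\sigma'=c-C^T\lambda$, so that $\sigma'=\eta+d$ with $\|d\|_\infty\le0.01$. The definition of $s^+$ gives $Xs^+/\mu=\frac12(\sigma+\sigma')$. Hence $s^+>0$, and by the Cauchy–Schwarz inequality

$$\frac{x_i^+s_i^+}\mu\ge\tfrac14(1+z_i)(0.99+\eta_i)\ge\tfrac14\big(1+\sqrt{0.99}\big)^2>0.994 .$$

The dual equation holds by construction, and step 4 tests the gap. This proves the first assertion.

*The gap.* Suppose that (2.6) also holds. The vectors $\hat z-z^0\in\ker(BX)$ and $\sigma'-\sigma^0\in\operatorname{range}(XB^T)$ are orthogonal. Therefore

$$\frac4\mu(\hat x^+)^Ts^+=(e+\hat z)^T(\sigma+\sigma')=\big(e^T\sigma-(z^0)^T\sigma^0\big)+(\sigma+\sigma^0)^T(z+u)+(e+z^0)^T(\eta+d).$$

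We bound the right side in three parts, using $z^0\ge0.96e$ and $\sigma^0\ge0.98\sigma$.

- The first bracket is at most $0.06\,e^T\sigma\le0.24n$.
- We have $\sigma+\sigma^0\le2.05\sigma^0$ and $e+z^0\le2.05z^0$. By (2.6), the terms in $z$ and $\eta$ total at most $14.35n$.
- The terms in $u$ and $d$ total at most $8.1n/200+2.15n/100\le0.07n$.

Thus $(\hat x^+)^Ts^+\le3.7n\mu$, and so $(x^+)^Ts^+\le3.8n\mu$. Step 4 allows $3.96n\mu$, so the point is accepted. ∎

### 2.4. Removing the remaining primal error

When Algorithm 1 stops, $x$ may still carry the relative error allowed by (2.3). The same routine removes it.

**Lemma 2.5.** *Let $(x,y,s)\in\mathcal N(\nu)$ and let $J\ge1$ be an integer. One preconditioner and at most $5J$ expected calls of* Inner *yield $x'>0$ such that*

$$s^Tx'\le9n\mu,\qquad g_\nu-Bx'=BXu\ \text{ for some }u\text{ with }\|u\|_\infty\le4^{-J}/100 .$$

*Proof.* Keep $X$, $P$ and $\sigma=Xs/\mu$ fixed. Put $\beta_j=4^{-j}/2$ and $x^{(0)}=x$. We maintain

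$$g_\nu-Bx^{(j)}=BXu_j\quad\text{for some }u_j\text{ with }\|u_j\|_\infty\le\beta_j/50 .$$

For $j=0$ this is (2.3).

Take $c=\sigma$ and $r=P(g_\nu-Bx^{(j)})/\beta_j$. Then $z^0=e+u_j/\beta_j$ and $\sigma^0=\sigma$ form a reference pair. Call Inner until it returns $z$ with $\sigma^Tz\le7n$, and set $x^{(j+1)}=x^{(j)}+\beta_jX(z-e)$. The new residual is $\beta_jBX(z^0-z)$. By (P3) and (2.5), it equals $BXu_{j+1}$ with $\|u_{j+1}\|_\infty\le\beta_j/200=\beta_{j+1}/50$.

Let $x'=x^{(J)}$. Since $\sum_j\beta_j\le2/3$, we have $x'\ge x/3$ and $s^Tx'\le(4+14/3)n\mu$. ∎

**Theorem 2.6.** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. There is a randomized algorithm that returns $(x,y,s)$ with $x,s>0$ and*

$$f^Tx\le f^Tx^*+24\epsilon n\rho^2,\qquad x^Ts\le9\epsilon n\rho^2,$$

$$\|Bx-g\|_\infty\le2\epsilon\rho\|B\|_\infty,\qquad \|B^Ty+s-f\|_\infty\le2\epsilon\rho .$$

*It requests at most $100\log(1/\epsilon)+2$ preconditioners, each for a matrix $X$ of condition number at most $27n^2/\epsilon$. In expectation, it also uses $O(\log(n/\epsilon))$ products with $B,B^T,P,P^T$, and*

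$$O\big(\kappa k^2n\log^4(2kn)\log(n/\epsilon)\big)$$

*other operations.*

*Proof.* Run Algorithm 1, and then apply Lemma 2.5 with $J=\lceil\log_4(n/\epsilon)\rceil$. The counts follow from Proposition 2.2 and Lemmas 2.4 and 2.5, with operations on vectors of length $m$ charged to the products. By (2.2) and Lemma 2.3, every iterate satisfies

$$\frac{\nu\rho}{5.1n}\le x_i\le5.1n\rho.\tag{2.8}$$

As $\nu\ge0.99\epsilon$, this bounds the condition number of $X$.

Return $(x',y,s)$. The bounds on the gap and the dual residual follow from $\nu\le\epsilon$. For the primal residual, $Bx'-g=Bq$, where $q=\nu(\rho e-x^*)-Xu$ satisfies $\|q\|_\infty\le2\epsilon\rho$.

Finally, $x'-x^*-q\in\ker B$ is orthogonal to $f_\nu-s=B^Ty$. Hence

$$f^T(x'-x^*)=s^T(x'-x^*)+(f_\nu-s)^Tq-\nu(\rho e-f)^T(x'-x^*).$$

We have $\|f_\nu-s\|_1\le6.1n\rho$ and $0\le\rho e-f\le2\rho e$. The three terms are therefore at most $9$, $12.2$ and $2$ times $\epsilon n\rho^2$. ∎

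## 3. The iterative solution of the inner system

We first give a coordinate method for skew-symmetric systems. We then rewrite the inner system so that every coordinate update is cheap.

### 3.1. A coordinate method

Let $K\in\mathbb R^{N\times N}$ be skew-symmetric with $\|K\|_2\le L$, where $N\ge n$ and $L\ge1$. Let $b\in\mathbb R^N$. Vectors in $\mathbb R^n$ are padded with zeros when used in $\mathbb R^N$. We seek $a\in\mathbb R^N$ and $\eta\in\mathbb R^n$ for which $Ka+b-\eta$ is small and $(1+a_i)\eta_i\ge1$ for $i\le n$.

To each $\xi\in\mathbb R^N$ we associate

$$a=\xi-\tfrac1L(K\xi+b-\eta),\qquad z=e+a_{1:n},\qquad F=Ka+b-\eta,\tag{3.1}$$

where $\eta>0$ is determined by $z_i\eta_i=1$ for $i\le n$. Explicitly, $\eta_i$ is the unique positive root of

$$\eta_i\Big(1+\xi_i-\tfrac1L(K\xi+b)_i+\tfrac1L\eta_i\Big)=1 .$$

The vector $F$ is the residual used in Tseng's splitting method [22].

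In this subsection we suppose that there is a $\xi^0$, unknown to the algorithm, with

$$\|\xi^0\|_1\le n,\qquad z^0:=e+\xi^0_{1:n}\ge0,\qquad K\xi^0+b=\sigma^0\in\mathbb R^n_{\ge0},\qquad (z^0)^T\sigma^0\le4.1n.\tag{3.2}$$

We write $\phi=(\sigma^0)^Tz+(z^0)^T\eta$, which is nonnegative.

**Lemma 3.1.** *For every $\xi$,*

$$(\xi-\xi^0)^TF\ge\phi+\frac{\|F\|_2^2}{2L}-5.1n .$$

*Proof.* Put $d=\xi-a$. By (3.1), $F=Ld-Kd$. Skew-symmetry gives $d^TF=L\|d\|_2^2$ and $\|F\|_2^2\le2L^2\|d\|_2^2$. Thus $d^TF\ge\|F\|_2^2/(2L)$.

Also $F=K(a-\xi^0)+\sigma^0-\eta$, so

$$(a-\xi^0)^TF=(z-z^0)^T(\sigma^0-\eta)=\phi-n-(z^0)^T\sigma^0 .$$

Add the two relations. ∎

The method below writes $\xi$ as a difference of positive weights and updates them multiplicatively. It keeps an artificial time $t$, and visits coordinate $i$ at a rate proportional to $1+F_i^2$. This rate keeps the noise in every coordinate bounded. The term $\|F\|_2^2$ in Lemma 3.1 pays for the total number of visits.

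> **Algorithm 2.** Set $\gamma=10^{-3}$, $T=10^4\log(2N)$ and $M=(N(T+1)+14LnT)/\gamma$. Start with $w^+=w^-=(n/N)e\in\mathbb R^N$ and $t=0$. While $t<T$:
>
> 1. Let $a,\eta,F$ be given by (3.1) for $\xi=w^+-w^-$.
> 2. Set $\tau=\gamma/(N+\|F\|_2^2)$ and increase $t$ by $\tau$.
> 3. Draw $i$ with probability $p_i=(1+F_i^2)/(N+\|F\|_2^2)$.
> 4. With $\delta_i=\gamma F_i/(1+F_i^2)$, multiply $w_i^+$ by $1-\delta_i$ and $w_i^-$ by $1+\delta_i$.
> 5. Fail if more than $M$ steps have been taken, or if a weight exceeds $14nT$.
>
> Let $\bar a,\bar z,\bar\eta$ be the $\tau$-weighted averages of $a,z,\eta$. Return them if $\|K\bar a+b-\bar\eta\|_\infty\le1/200$, and fail otherwise.

**Lemma 3.2.** *Any output of Algorithm 2 has $\bar z,\bar\eta>0$ and $\bar z_i\bar\eta_i\ge1$ for all $i\le n$. Under (3.2), with probability at least $1/5$ the algorithm does not fail and*

$$(\sigma^0)^T\bar z+(z^0)^T\bar\eta\le7n .$$

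*Proof.* The first claim follows from $z_i\eta_i=1$ and the Cauchy–Schwarz inequality.

For the second, consider the process without step 5, stopped when $t\ge T$. Throughout, $t\le T+1$. The quantities $\tau,p_i,\delta_i$ are determined before the draw, and they satisfy

$$p_i\delta_i=\tau F_i,\qquad p_i\delta_i^2\le\gamma\tau,\qquad|\delta_i|\le\gamma/2.\tag{3.3}$$

Expectations below are conditional on the past. We use the maximal inequality: a nonnegative supermartingale starting at $Y_0$ ever reaches $\theta$ with probability at most $Y_0/\theta$.

*The number of steps.* Let $\beta^+$ and $\beta^-$ be the positive and negative parts of $\xi^0$. Define

$$\Psi=\sum_{i=1}^N\sum_\pm\Big(w_i^\pm-\beta_i^\pm\log\frac{w_i^\pm}{2n}\Big).$$

Since $\beta_i^\pm\le n$ and $\log v\le v$, each summand is at least $w_i^\pm/2$. Initially $\Psi\le2n+n\log(2N)$.

For $|v|\le1/2$ we have $-\log(1+v)\le-v+v^2$. So if $i$ is drawn, the change in $\Psi$ is at most

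$$-\delta_i(\xi_i-\xi_i^0)+\delta_i^2|\xi_i^0| .$$

By (3.3) and Lemma 3.1,

$$\mathbb E[\Delta\Psi]\le-\tau(\xi-\xi^0)^TF+\gamma\tau n\le-\tau\Big(\phi+\frac{\|F\|_2^2}{2L}-5.2n\Big).\tag{3.4}$$

Consequently, with sums running over completed steps,

$$Y=\Psi+\sum\tau\Big(\phi+\frac{\|F\|_2^2}{2L}\Big)+5.2n(T+1-t)$$

is a nonnegative supermartingale. Its initial value is at most $5.25nT$. Hence, with probability at least $1/4$, we have $Y<7nT$ at all times. Call this event $E_1$.

On $E_1$ every weight stays below $14nT$. At any time, the number of completed steps equals

$$\frac1\gamma\sum\tau\,(N+\|F\|_2^2)\le\frac{N(T+1)+14LnT}\gamma=M .$$

So the process stops within $M$ steps, and step 5 would not have intervened. Moreover, the weighted average of $\phi$ is at most $7nT/t\le7n$.

*The average residual.* Let $I_i=\sum\tau F_i$. For $|v|\le1/2$ we have $(1-v)^{-1}\le1+v+2v^2$. By (3.3),

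$$\mathbb E\Big[\frac{w_i^\pm\ (\text{old})}{w_i^\pm\ (\text{new})}\Big]\le1\pm\tau F_i+2\gamma\tau\le\exp(\pm\tau F_i+2\gamma\tau).\tag{3.5}$$

Thus each of the $2N$ processes

$$Z_i^\pm=\frac{n}{Nw_i^\pm}\exp(\mp I_i-2\gamma t)$$

is a nonnegative supermartingale starting at 1. With probability at least $19/20$, all of them stay below $40N$. Call this event $E_2$.

On $E_1\cap E_2$, at termination,

$$|I_i|\le2\gamma t+\log(560N^2T)\le2\gamma t+24\log(2N)\le0.0044\,t .$$

By linearity, $I/t=K\bar a+b-\bar\eta$, so the final test is passed. The event $E_1\cap E_2$ has probability at least $1/4-1/20=1/5$. ∎

### 3.2. Splitting the rows of $C$

A dense row of $C$ would make some updates expensive. We therefore replace each row by a tree of averages.

For row $j$, take its support as the root and halve it repeatedly until singletons remain. This tree has at most $H=1+\lceil\log_2n\rceil$ levels. Give each non-root node $J$ the weight $\omega_J=\sum_{i\in J}|C_{ji}|$ and a variable $q_J$. At the root put $\omega_J=1$, and let $q_J$ denote the constant $r_j$. Associate with each node the residual

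$$\Delta_J=\begin{cases}C_{ji}h_i/\omega_J-q_J&\text{if }J=\{i\},\\[2pt](\omega_{J'}q_{J'}+\omega_{J''}q_{J''})/\omega_J-q_J&\text{if }J\text{ has children }J',J''.\end{cases}$$

Collect these residuals, over all rows, as $\Delta=A_1h+A_2q-\tilde r$. Here $\tilde r$ equals $r$ at the roots and zero elsewhere.

There are at most $2kn$ nodes. Every row of $[A_1\ A_2]$ has at most three nonzeros, and every column has at most $\max(k,2)$. By (P2) and the inequality $\|A\|_2^2\le\|A\|_1\|A\|_\infty$,

$$\|A_1\|_2\le\sqrt k,\qquad\|A_2\|_2\le2.\tag{3.6}$$

**Lemma 3.3.** *The split system has the following properties.*

1. *For all $h$ and $q$, $\ \|Ch-r\|_\infty\le H\|A_1h+A_2q-\tilde r\|_\infty$.*
2. *If $\lambda$ consists of the root entries of a vector $\pi$, then $\|A_1^T\pi-C^T\lambda\|_\infty\le kH\|A_2^T\pi\|_\infty$.*
3. *If $Ch=r$, then there is a $q$ with $A_1h+A_2q=\tilde r$ and $\|q\|_1\le kH\|h\|_1$.*
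4. *If $v\in\operatorname{range}(XB^T)$, then there is a $\pi$ with $A_1^T\pi=v$, $A_2^T\pi=0$ and $\|\pi\|_1\le\kappa H\|v\|_1$.*

*Proof.* By (P2), the weights on each level of a tree sum to at most 1.

(1) The sum $\sum_J\omega_J\Delta_J$ over the tree of row $j$ telescopes to $(Ch-r)_j$.

(2) If $J'$ is a child of $J$, then $(A_2^T\pi)_{J'}=(\omega_{J'}/\omega_J)\pi_J-\pi_{J'}$. Since $\omega_{J'}\le\omega_J$, induction down the tree of row $j$ gives

$$|\pi_J-\omega_J\lambda_j|\le H\|A_2^T\pi\|_\infty .$$

Now $(A_1^T\pi)_i$ is a sum of at most $k$ terms $C_{ji}\pi_J/\omega_J$, one for each leaf $J=\{i\}$. In each of them $|C_{ji}|\le\omega_J$, and the claim follows.

(3) Take $q_J=\sum_{i\in J}C_{ji}h_i/\omega_J$. Then $|q_J|\le\sum_{i\in J}|h_i|$, and each $i$ belongs to at most $kH$ nodes.

(4) For $h$ and $u$ as in (P3),

$$|v^Th|=|v^Tu|\le\kappa\|v\|_1\|Ch\|_\infty .$$

So $Ch\mapsto v^Th$ is a well-defined linear functional on $\operatorname{range}(C)$, of norm at most $\kappa\|v\|_1$ with respect to $\|\cdot\|_\infty$. The Hahn–Banach theorem gives a $\lambda$ with $C^T\lambda=v$ and $\|\lambda\|_1\le\kappa\|v\|_1$. Take $\pi_J=\omega_J\lambda_j$ in the tree of row $j$. ∎

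### 3.3. Proof of Proposition 2.2

The routine Inner applies Algorithm 2 to

$$A=\kappa H\,[\,A_1\ \ kHA_2\,],\qquad K=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad b=(c,\ 0,\ -\kappa H\tilde r).$$

Here $N\le5kn$, and by (3.6) we may take $L=3\kappa kH^2$. Write a vector in $\mathbb R^N$ as $a=\big(h,\ q/(kH),\ \pi/(\kappa H)\big)$. Then

$$Ka+b=\big(c-A_1^T\pi,\ \ -kHA_2^T\pi,\ \ \kappa H(A_1h+A_2q-\tilde r)\big).\tag{3.7}$$

*Accuracy.* Suppose that Algorithm 2 does not fail, and write $\bar a$ in this form. Inner returns $\bar z=e+h$, $\bar\eta$, and the root entries $\lambda$ of $\pi$.

The third block of (3.7) and Lemma 3.3(1) give $\|Ch-r\|_\infty\le1/(200\kappa)$. The first two blocks and Lemma 3.3(2) give $\|c-C^T\lambda-\bar\eta\|_\infty\le2/200$. Together with Lemma 3.2, this proves (2.5).

*Probability.* Given a reference pair, apply Lemma 3.3(3) to $h=z^0-e$ and Lemma 3.3(4) to $v=c-\sigma^0$. Assemble $\xi^0$ from the resulting $h,q,\pi$. By (3.7), $K\xi^0+b=\sigma^0$. Moreover,

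$$\|\xi^0\|_1\le2\|z^0-e\|_1+\|c-\sigma^0\|_1\le n .$$

Thus (3.2) holds, and Lemma 3.2 gives (2.6) with probability at least $1/5$.

*Work.* Initialization costs $O(kn)$. The number of steps is $O(M)=O(\kappa kn\log^3(2kn))$.

A change in $\xi_i$ alters $a$ and $\eta$ only at $i$ and its neighbours in the graph of $K$. It alters $F$ only along walks of length at most two from $i$. This graph is bipartite, with degrees at most 3 on one side and $\max(k,2)$ on the other. There are therefore $O(k)$ such walks, and $K\xi$, $a$, $\eta$ and $F$ can be updated in $O(k)$ operations.

A binary tree of partial sums of the numbers $1+F_i^2$ supplies $\tau$ and the random draw, at a cost of $O(k\log(2N))$ per step. For the averages, we record the time at which each coordinate last changed. We update its weighted sum only when it changes again, and once at the end. The total work is $O(\kappa k^2n\log^4(2kn))$. ∎

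## 4. Preconditioners

### 4.1. Preconditioners for the energy norm

The usual measure of a preconditioner for the normal equations is spectral. On mesh-like sparsity patterns it controls $\kappa$, by a polynomial approximation argument in the style of [8].

**Proposition 4.1.** *Let $C=PBX\ne0$ have the same kernel as $BX$, and at most $k$ nonzeros in each row and column. Let $\chi$ bound the ratio of its nonzero singular values. Join two columns when they share a row, and suppose that every ball of radius $t\ge1$ in this graph has at most $\Gamma t^d$ vertices. Then a multiple of $P$ is a $(\kappa,k)$-preconditioner with*

$$\kappa=3k\chi\,\Gamma^{1/2}\,\big\lceil\chi\log(4\sqrt n)\big\rceil^{d/2}.$$

*Proof.* Scale so that $\|C\|_2=1$, and let $t=\lceil\chi\log(4\sqrt n)\rceil$. Chebyshev approximation gives a polynomial $p(v)=1-v\,q(v)$ of degree at most $t$ with $|p|\le1/(2\sqrt n)$ on $[\chi^{-2},1]$.

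The matrix $Q=q(C^TC)C^T$ has $\|Q\|_2\le\frac32\chi$, and at most $k\Gamma t^d$ nonzeros in each row. Hence $\|Q\|_\infty\le\frac32\chi(k\Gamma t^d)^{1/2}$.

Given $h$, let $u$ and $u_0$ be elements of $h+\ker C$ of least maximum norm and least Euclidean norm, respectively. Then $u_0=QCh+p(C^TC)u_0$ and $\|u_0\|_2\le\sqrt n\|u\|_\infty$. Therefore

$$\|u\|_\infty\le\|u_0\|_\infty\le\|Q\|_\infty\|Ch\|_\infty+\tfrac12\|u\|_\infty .$$

Dividing $P$ by $\sqrt k$ secures (P2), and gives (P3) with the stated $\kappa$. ∎

### 4.2. Networks

Let $B$ be the node-arc incidence matrix of a directed graph with $n$ arcs. The least value of $\|u\|_\infty$ subject to $BXu=b$ is the least congestion needed to route the demand $b$ in the *undirected* graph with capacities $x$. We use the following construction of Li, Rao and Wang [16]. For polynomially bounded capacities it is due to Räcke, Shah and Täubig [18] combined with Peng [17].

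**Theorem 4.2 (congestion approximators, cited).** *Consider a connected undirected graph with $n$ edges and integer capacities in $[1,W]$. A randomized algorithm computes, in time $n\log^{O(1)}(nW)$, a family $\mathcal S$ of vertex sets that is the union of $O(\log(nW))$ partitions. With high probability it has the following property. If a demand $b$ sums to zero and $|b(S)|$ is at most the capacity of the cut $\partial S$ for every $S\in\mathcal S$, then $b$ can be routed with congestion $\log^{O(1)}(nW)$.*

**Theorem 4.3.** *Consider a minimum-cost flow problem on a directed graph with $n\ge2$ arcs that has an optimal solution. Let its capacities, costs and demands be integers of absolute value at most $U$. A randomized algorithm finds an optimal integral flow, with high probability, in $n\log^{O(1)}(nU)$ bit operations on a random-access machine. The same bound holds for maximum flow.*

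*Proof.* The standard transformation that removes capacities [1, Section 2.4] gives a problem (2.1) with $O(n)$ nodes and arcs. We treat connected components separately. Basic optimal flows and their node potentials are polynomially bounded. So Assumption 1 holds with an integer $\rho=(nU)^{O(1)}$, which we also take to bound $\|y^*\|_\infty$. We apply Theorem 2.6 with $\epsilon=(nU)^{-O(1)}$.

*The preconditioner.* Round the entries of $x/\min_ix_i$ up to integers. This changes them by a factor of at most 2, and by (2.8) they are at most $(nU)^{O(1)}$. Apply Theorem 4.2. For each nonempty proper set $S\in\mathcal S$, give $P$ the row $\mathbf 1_S^T/x(\partial S)$, where $x(\partial S)=\sum_{i\in\partial S}x_i$.

The corresponding row of $C$ has entries $\pm x_i/x(\partial S)$ on $\partial S$ and zeros elsewhere, which gives (P2). An arc crosses at most two sets of each partition, so $k=O(\log(nU))$. The routing property gives (P3) with $\kappa=\log^{O(1)}(nU)$. Forming $C$, or multiplying by $P$ or $P^T$, takes $O(kn)$ operations.

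With high probability all $O(\log(nU))$ preconditioners are valid and $O(\log(nU))$ calls of Inner suffice. We stop if this budget is exceeded. The total is $n\log^{O(1)}(nU)$ operations.

*An exact solution.* Add a node joined to every other node in both directions by arcs of cost $\rho+1$. Give it potential zero. The new arcs then have positive reduced cost with respect to $y^*$. So the optimal value is unchanged, and no optimal flow uses them.

Route the residual $g-Bx$ over the new arcs. For a sufficiently small $\epsilon=(nU)^{-O(1)}$, Theorem 2.6 shows that this feasible flow costs less than $f^Tx^*+1$. A flow with integral demands can be rounded to an integral flow of no greater cost in $O(n\log n)$ operations [13]. The rounded flow is optimal, because the costs are integers.

*Precision.* Put $V=nU$. By (2.8), the numbers $x_i$, $1/x_i$ and $1/\mu$ are at most $V^{O(1)}$. So are the data $K$ and $b$ of every inner call. Step 5 of Algorithm 2 bounds the weights. It follows that $a,\eta,F,\tau,p_i,\delta_i$ are bounded by $V^{O(1)}$, that they are $V^{O(1)}$-Lipschitz functions of the weights and the data, and that $\tau\ge V^{-O(1)}$.

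Fix a large constant $D$. Store the weights in floating point, with relative error $V^{-D}$ per update. Evaluate the other quantities to absolute error $V^{-D}$, keeping incremental sums exactly in fixed point. This needs $O(\log V)$ bits per number. In the analysis, let $a,\eta,F,\tau$ still denote the exact functions of the stored weights.

The expectations in (3.4) and (3.5) then change by at most $V^{O(1)-D}\le10^{-4}\tau$. Both inequalities survive, because their derivations give the constants $5.101$ in place of $5.2$, and $1.001\gamma$ in place of $2\gamma$. The computed time and averages differ from the exact ones by $V^{O(1)-D}$.

Round the updates of $x$ and $y$ to the same accuracy, and define $s=f_\nu-B^Ty$ exactly. This is possible because $\nu$ is a rational number with $O(\log V)$ digits. The remaining estimates have fixed margins:

- The inner residual is at most $0.0044$, where $0.005$ is required. We test it against $0.0045$.
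- The centrality ratio exceeds $0.994$, where $0.99$ is required.
- The gap is at most $3.8n\mu$, where $3.96n\mu$ is required.
- In Lemma 2.5 we may accept $\sigma^Tz\le7.1n$, since $4+\frac23(7.1)<9$.

For large $D$ these margins absorb all rounding errors.

Finally, maximum flow is a minimum-cost circulation problem with one extra arc of cost $-1$. ∎

## 5. Prior work

### 5.1. Inexact Newton steps

Rees [19] proves convergence of an infeasible method when the error is of order $\mu^{1/2}$ in the energy norm and a residual reduction condition holds. Polynomial bounds for inexact methods are given in [2, 9, 10], among others. These analyses retain one linear solve per iteration, and their iteration bounds are at best of order $\sqrt n\log(1/\epsilon)$. Our outer framework is that of Kojima, Megiddo and Mizuno [15], with the Newton step replaced by Proposition 2.2.

### 5.2. Coordinate methods

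Jiang, Kyng and Zöcklein [12] solve general linear programs in matrix multiplication time. They use the $\ell_1$ stability of the central path to take a constant-factor step by coordinate mirror descent, and that strategy is theirs. Their inner method works with an explicit orthogonal projection and takes $O(n^2\log^4n)$ expected time.

Theorem 2.6 needs no projection, and its inner work is nearly linear when $\kappa$ and $k$ are polylogarithmic. It claims no improvement for matrices that lack a good preconditioner.

Algorithm 2 combines Tseng's residual [22], the signed weights of Kivinen and Warmuth [14], and linear multiplicative updates of the kind analysed in [5]. Randomized methods for matrix games go back to [11]. Our inner problem is comparable to a sparse game that must be solved to accuracy about $1/n$. At that accuracy, the coordinate methods of [4] have bounds of order $n^{3/2}$ or more. The saving here comes from the sampling rule in (3.3), whose total rate is controlled by Lemma 3.1.

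### 5.3. Network flows

Sherman [20, 21] introduced preconditioning in non-Euclidean norms for approximate undirected flow problems. For exact directed minimum-cost flow with polynomially bounded data, Chen et al. [6] obtained time $n^{1+o(1)}$, and van den Brand et al. [3] made this deterministic. Theorem 4.3 replaces the factor $n^{o(1)}$ by a polylogarithm, using randomization. It builds only logarithmically many congestion approximators, and never updates one.

## 6. Conclusion

Given a bound on an optimal solution and column-sparse maximum-norm preconditioners, a linear program can be solved with a constant number of preconditioners per digit of accuracy. The other work per digit is a constant expected number of matrix-vector products and nearly $\kappa k^2n$ operations. In this setting the factor $\sqrt n$ disappears, and the iterates need only a fixed componentwise relative accuracy until the final refinement.

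The constants and logarithmic factors are large, and we report no numerical experiments. The main remaining question is which other constraint matrices admit such preconditioners. Generalized networks are a natural next case.
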